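# GFCI with the Multinomial BIC Can Need Exponentially Many Samples: A Sharp Bound for Latent Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

*GFCI* fits a DAG by a score-based search and then repairs it with independence tests. We determine its worst-case sample size $N$ for the multinomial BIC with penalty discount $c\ge1$ and no cap on parent sets. The $p$ observed variables have a fixed number $q\ge400$ of values, and true adjacencies and unshielded triples carry a small constant amount of information however large the conditioning set. Even with perfect tests, the threshold is $N/\log N=\Theta(cq^p)$. The lower bound holds on forests of degree three that *RFCI* learns from $O(\log p)$ samples. Exact maximization of the score still requires $N/\log N>cq^{p/2}$, although $N/\log N=O(cp)$ suffices for it when there are no latent variables and in-degrees are at most three. A first stage that charges a fixed price per edge needs only $O(\log p)$ samples.

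## 1. Introduction

Hybrid searches for causal graphs with latent confounders use a score to propose a graph and tests to correct it. Ogarrio, Spirtes and Ramsey (2016) introduced this design in *Greedy Fast Causal Inference* (*GFCI*). They proved it correct in the large sample limit, and found it more accurate than *FCI* and *RFCI* in Gaussian simulations. We ask how far their guarantee can be strengthened for the other family of distributions that they mention, the multinomial.

Throughout, there are $p$ observed variables with $q\ge400$ values each, and $q$ is fixed. The score is BIC with penalty discount $c\ge1$, and parent sets are not capped. Models are faithful and satisfy a signal condition with a small constant $\lambda$ that depends only on $q$ (Section 3). For large $p$ and $N\ge p$ we prove the following.

- **A sharp threshold.** With perfect tests, *GFCI* succeeds with high probability if $N\ge cq^p\log N/\lambda$. If $N\le cq^p\log N$, it fails with high probability on some forest of degree three, whatever tests it uses (Theorems 3 and 8).
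- **A better search does not help.** If $N\le cq^{p/2}\log N$, then on some model of degree three, with high probability, every local optimum of the score omits a true adjacency. This includes the global optimum, which needs only $N/\log N=O(cp)$ when there are no latent variables and in-degrees are at most three (Theorems 3 and 10).
- **Tuning does not help.** For $N\le q^{\sqrt p/2}$, a single model defeats all values of $c$ at once (Theorem 11).

*RFCI* learns all of these examples from $O(\log p)$ samples (Theorem 4).

The failures are not estimation errors. Confounding makes distant variables informative about a vertex, so the search adopts them as parents. Each one multiplies the price of every other parent by $q$. The search then discards parents on which the second stage depends, although their contribution is estimated accurately.

Section 2 reviews earlier guarantees, Section 3 gives the assumptions, Section 4 contains the proofs, and Section 5 discusses the limits of the results.

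## 2. State of the Art Guarantees

*FCI* (Spirtes et al., 1999) and *RFCI* are consistent in sparse high-dimensional Gaussian models whose relevant partial correlations are bounded below (Colombo et al., 2012). Nandy et al. (2018) prove related results for *GES* (Chickering, 2002) without latent variables. Chickering (2020) observes that *GES* may score large parent sets, and gives a variant that avoids them when a DAG of bounded in-degree over the observed variables generates the data.

With latent variables, Chickering and Meek (2002) show that *GES* converges to an inclusion-optimal DAG. *BOSS-FCI*, *GRaSP-FCI* and *FCIT* (Ramsey et al., 2025) replace *GES* by the searches of Andrews et al. (2023) and Lam et al. (2022). Like *GFCI*, they only remove adjacencies afterwards, and their guarantees are asymptotic. Ghosh et al. (2026) find the sample-size threshold at which one Gaussian confounder produces a spurious edge. We know of no published finite-sample bound, upper or lower, for these hybrids.

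Several of our ingredients are familiar. BIC limits parent sets to size $O(\log N)$ (de Campos and Ji, 2011). Parity constructions (Dasgupta, 1999) and hidden variables (Chickering et al., 2004) have been used to prove that structure learning is computationally hard. The entropy argument in Theorem 4(b) comes from greedy learning of Markov fields (Netrapalli et al., 2010; Bresler, 2015).

## 3. Assumptions and Output

A *model* is a DAG $G(\mathbf O,\mathbf L)$ with a distribution $P$ that is Markov and faithful to it. There is no selection bias, and $|\mathbf O|=p$. The data are $N$ i.i.d. observations of $\mathbf O$. We write $I$ for conditional mutual information and $\hat I$ for its plug-in estimate. Logarithms are natural unless marked.

For $0<\lambda\le1$, a model is *$\lambda$-strong* if $I(X;Y\mid\mathbf Z)\ge\lambda$ in each of these cases:

- **(S1)** $X$ and $Y$ are adjacent in the true partial ancestral graph (PAG).
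- **(S2)** $\langle X,M,Y\rangle$ is unshielded in the PAG, and either it is a collider and $M\in\mathbf Z$, or it is a non-collider and $M\notin\mathbf Z$.
- **(S3)** $|\mathbf Z|\le3$, and $X$ and $Y$ are d-connected given $\mathbf Z$.

The first two are quantitative forms of adjacency- and orientation-faithfulness (Ramsey et al., 2006; Uhler et al., 2013), with no limit on $|\mathbf Z|$. The third is a discrete counterpart of the assumption of Colombo et al. (2012).

Let $\Gamma$ be a triangle-free graph on $\mathbf O$ of degree at most three. A *confounded model on $\Gamma$* has one latent common cause for each edge of $\Gamma$, and no other causal connections. Its PAG has the adjacencies of $\Gamma$, and every unshielded triple is a collider. Two observed variables are d-connected given $\mathbf Z$ exactly when $\Gamma$ has a path between them with interior in $\mathbf Z$.

**The score.** The score of a DAG $H$ on $\mathbf O$ is $\ell(H)-\pi(H)$, where $\ell$ is the maximized log-likelihood and
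$$\pi(H)=\frac{c\log N}{2}\sum_Y(q-1)\,q^{|\mathbf{Parents}(Y,H)|}.$$
Inserting $X\to Y$ when $Y$ has parents $\mathbf Z$ changes the score by $N$ times the *gain*
$$\hat I(X;Y\mid\mathbf Z)-\tau_{|\mathbf Z|},\qquad\text{where}\quad\tau_j=\kappa q^j,\quad\kappa=\frac{c(q-1)^2\log N}{2N}.$$
We call $I(X;Y\mid\mathbf Z)$ the *information* and $\tau_{|\mathbf Z|}$ the *price*, both of this insertion and of the deletion that undoes it.

**The searches.** *GES*, and its implementation *FGS*, starts from the empty graph. Its forward phase considers all single insertions in all DAGs of the current equivalence class, and makes a best one as long as that raises the score. Its backward phase does the same with deletions. Ties are broken arbitrarily. The resulting pattern is *PAT*.

A DAG is *locally optimal* if no single insertion or deletion raises its score. A *grow-shrink DAG* is built from an order of the variables. Each vertex adds predecessors as parents, one at a time, while some addition raises the score. It then drops parents while some removal does. *BOSS* and *GRaSP* build their DAGs in this way.

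**The second stage.** *GFCI* removes adjacencies from *PAT* by testing, and then resets all edge marks. Its step F′ orients an unshielded triple as a collider in two cases: the triple is an unshielded collider in *PAT*, or it is shielded in *PAT* and the separating set omits its middle vertex. Step G applies the remaining rules of *FCI*. In a component without cycles, only one of these can apply:

- **(R)** If $A\ast\!\!\to B\circ\!\!-\!\!\ast\,C$ and $A,C$ are nonadjacent, orient $B\to C$.

Call a DAG *adequate* if it has every adjacency of the true PAG, and agrees with the PAG on the collider status of every triple that is unshielded in both. These are the conclusions of Lemmas 3 and 6 of Ogarrio et al. (2016). The proof of their Theorem 7 uses nothing else about *PAT*. So *GFCI* with an adequate first stage and perfect tests is correct.

Except in Theorem 4, we assume that $N\ge p$ and that $p$ exceeds a constant depending only on $q$ and $\lambda$.

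## 4. The Sample Size Required by *GFCI*

### 4.1 Score Comparisons in Finite Samples

For $\mathbf T\subseteq\mathbf O$, let $\Delta_{\mathbf T}$ be the Kullback–Leibler divergence of the empirical distribution of $\mathbf T$ from the true one. Agrawal (2020, Theorem I.3) proves that, for a distribution on $k$ points, $\mathbb E\,e^{t\Delta}\le(1-t/N)^{-(k-1)}$ when $0\le t<N$. Taking $t=N/2$ gives
$$\Pr(N\Delta_{\mathbf T}\ge x)\le\exp(q^{|\mathbf T|}-x/2).\tag{1}$$

Alhejji and Smith (2020) prove that changing a joint distribution by $\delta\le1-1/q$ in total variation changes a conditional entropy of a $q$-valued variable by at most $\delta\log(q-1)+h(\delta)$. Here $h$ is the binary entropy, and $h(\delta)\le2\sqrt\delta$. Put $K=2\log q+4$ and $\mathbf T=\mathbf Z\cup\{X,Y\}$. Pinsker's inequality then gives
$$|\hat I(X;Y\mid\mathbf Z)-I(X;Y\mid\mathbf Z)|\le K\Delta_{\mathbf T}^{1/4}\quad\text{whenever }\Delta_{\mathbf T}\le1.\tag{2}$$

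**Lemma 1** *For any distribution of $\mathbf O$ there is an event $\mathcal E$, of probability at least $1-1/N$, on which the following hold for every $c\ge1$ and every insertion or deletion, with information $I$ and price $\tau$.*

- **(E1)** *If $I=0$, then $\hat I<\tau$.*
- **(E2)** *If $\tau\le1$, then $|\hat I-I|\le\min(K\tau^{1/4},\lambda/4)$.*

**Proof** Let $\mathcal E$ be the event that $N\Delta_{\mathbf T}\le2q^{|\mathbf T|}+6|\mathbf T|\log N$ for all nonempty $\mathbf T$. By (1), it fails with probability at most $(1+N^{-3})^p-1\le1/N$. On $\mathcal E$, when $|\mathbf T|=j+2$,
$$\frac{\Delta_{\mathbf T}}{\tau_j}\le\frac5{\log N}+\frac{24}{(q-1)^2}<1.$$
The estimate $\hat I$ is the least divergence of the empirical distribution from a conditionally independent one. So $I=0$ implies $\hat I\le\Delta_{\mathbf T}$, which proves (E1).

If $\tau_j\le1$, then $j\le\log N$. Hence $\Delta_{\mathbf T}\le5/\log N+6(\log N+2)\log N/N$, which tends to zero. Now (2) gives both bounds in (E2). ■

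**Lemma 2** *Let the model be $\lambda$-strong.*

*(a) If $H$ is not adequate, then for every topological order of $H$, some insertion that follows the order has information at least $\lambda$.*

*(b) A deletion with information less than $\lambda$ preserves adequacy.*

**Proof** (a) If a true adjacency is missing, use (S1). Otherwise some $\langle X,M,Y\rangle$ is unshielded in both graphs and has the wrong status in $H$. Say $X$ precedes $Y$. Then $M$ is a parent of $Y$ exactly when the triple is a non-collider in $H$. So (S2) applies to the insertion $X\to Y$.

(b) Delete $X\to Y$, leaving parents $\mathbf Z$. By (S1), this was not a true adjacency. The only new triples to check are true unshielded triples $\langle X,M,Y\rangle$. By (S2), $M\in\mathbf Z$ exactly when such a triple is a true non-collider. If $M\in\mathbf Z$, it is a non-collider in $H$. If not, then $Y\to M$, and acyclicity forces $X\to M$. ■

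### 4.2 Sufficient Sample Sizes

**Theorem 3** *Let the model be $\lambda$-strong. Each of the following holds with probability at least $1-2/N$.*

*(a) If $N\ge cq^p\log N/\lambda$, then the output of* GES *and every locally optimal DAG are adequate. In particular,* GFCI *with perfect tests is correct.*

*(b) If there are no latent variables, $G$ has in-degree at most three, and $N\ge2cq^5p\log N/\lambda$, then every maximizer of the score is adequate.*

**Proof** (a) Every price is at most $\kappa q^{p-2}\le\lambda/2$. By (E2), information at least $\lambda$ implies positive gain. By Lemma 2(a), local optima and the result of the forward phase are adequate. By Lemma 2(b), the backward phase preserves this.

(b) For a DAG $H$, let $f_Y=|\mathbf{Parents}(Y,H)|+1$ and $P_H=\prod_YP(Y\mid\mathbf{Parents}(Y,H))$. The likelihood ratio of $P_H$ to $P$ has expectation at most one, and $\sum_HN^{-2\sum_Yf_Y}\le(2N^{-2})^p\le1/N$. By Markov's inequality, with probability at least $1-1/N$, every $H$ satisfies
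$$\log P_H(\text{data})-\log P(\text{data})\le2\log N\sum_Yf_Y.$$
Also $\ell(H)-\log P_H(\text{data})\le N\sum_Y\Delta_{\{Y\}\cup\mathbf{Parents}(Y,H)}$ and $\ell(G)\ge\log P(\text{data})$. On $\mathcal E$ it follows that
$$\ell(H)-\ell(G)\le\sum_Y(2q^{f_Y}+8f_Y\log N)\le\pi(H)/2.$$
So a maximizer has $\pi(H)\le2\pi(G)\le cpq^4\log N$. Any insertion into it has price at most $q\pi(H)/N\le\lambda/2$. Apply (E2) and Lemma 2(a). ■

Define *fixed-price selection* as follows. Take any order of the variables. For each $Y$, keep adding a predecessor $X$ as a parent while there is one with $\hat I(X;Y\mid\mathbf{Parents}(Y))>\lambda/2$.

**Theorem 4** *There is a constant $C=C(q,\lambda)$ such that, for a $\lambda$-strong model and $N\ge C\log p$, the following hold with probability at least $1-1/p$.*

*(a) If the model is a confounded model on some $\Gamma$, then* RFCI *is correct with the test that declares dependence when $\hat I>\lambda/2$. So is* FCI *with conditioning sets of size at most three.*

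*(b) Fixed-price selection returns an adequate DAG.*

**Proof** Let $d=\lceil4\log q/\lambda\rceil+3$. Apply (1) and (2) to the at most $(p+1)^{d+2}$ sets of size at most $d+2$. For large $C$, with the stated probability, all estimates with $|\mathbf Z|\le d$ are within $\lambda/4$ of the truth.

(a) By (S3), all tests with $|\mathbf Z|\le3$ are answered correctly. The marginal tests already reduce the graph to $\Gamma$, with empty separating sets. Since $\Gamma$ has degree at most three and no triangles, *RFCI* never needs a larger conditioning set. Both algorithms therefore return what they would return with perfect tests.

(b) Each addition lowers the true conditional entropy of $Y$ by at least $\lambda/4$. So no parent set exceeds size $4\log q/\lambda$. At the end, every insertion that follows the order has information less than $\lambda$. Apply Lemma 2(a). ■

### 4.3 Models with Prescribed Information

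We now fix the constants for the lower bounds. Let $a=200^{-7}/2$, and choose $\theta>0$ with $\theta+K\theta^{1/4}<a$. Put
$$\mu=\theta q^{-15}/400,\qquad b=100\mu.$$
Choose an integer $m_0\ge6$ with $2^{6-m_0}\le\mu$, and put
$$\kappa_0=\mu q^{-m_0-13},\qquad\lambda=\kappa_0/4.$$
Since $q\ge16$, (E2) has the following consequence on $\mathcal E$.

- **(E3)** If $t\ge0$, $\tau\le\theta q^{-t}$ and $I\ge a2^{-t}$, then $\hat I>\tau$.

Our models are specified by two kinds of objects in $\Gamma$.

- A *check* is the vertex set $\mathbf S$ of a path with 2 to 7 vertices. It has a weight $a_{\mathbf S}\le a$. Each vertex lies in at most 98 checks.
- The *tracks* are vertex-disjoint paths. Each track vertex $X$ has a rate $\beta_X\in[0,1/2]$.

A *segment* is the vertex set of a subpath of a track. If it has distinct ends $X$ and $Y$, its weight is $\beta_X\beta_Y\prod_M(1-\beta_M)\log2$, with the product over its interior. Let $w(\mathbf S)$ be the sum of the weights of $\mathbf S$ as a check and as a segment, and zero if it is neither.

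**Lemma 5** *Some distribution $P_0$, Markov to the DAG of the confounded model on $\Gamma$ and with finite latent variables, satisfies*
$$I(X;Y\mid\mathbf Z)=\sum\bigl\{w(\mathbf S):\{X,Y\}\subseteq\mathbf S\subseteq\mathbf Z\cup\{X,Y\}\bigr\}.\tag{3}$$

**Proof** Each observed variable consists of a mode and two bits. The modes are independent. A vertex $X$ takes mode $\mathbf S$, for each check containing it, with probability $(a_{\mathbf S}/\log2)^{1/|\mathbf S|}\le1/200$. It takes mode *reveal* with probability $\beta_X$, and is otherwise *idle*. There are at most 100 modes, so $400\le q$ values suffice.

All the bits introduced next are fair and independent, and sums are modulo two. The latent variable of an edge consists of the bits placed on that edge.

For each check, place one bit on each edge of its path. In mode $\mathbf S$, the first bit of $X$ is the sum of the bits of $\mathbf S$ on the edges at $X$.

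For each track $Y_1,\dots,Y_n$, take bits $\xi_0,\dots,\xi_n$. Place $\xi_i$ on the edge $Y_iY_{i+1}$ for $0<i<n$, and make $\xi_0$ and $\xi_n$ private to the two ends. The second bit of $Y_i$ is $\xi_{i-1}+\xi_i$. In mode *reveal* its first bit is $\xi_i$. Every observed bit not yet specified is private noise.

Fix $\mathbf T\subseteq\mathbf O$ and condition on its modes. Its $2|\mathbf T|$ bits are linear forms, with entropy $(2|\mathbf T|-r)\log2$, where $r$ is the dimension of their space of linear relations. Different checks and tracks use different bits, so their contributions to $r$ add.

- A check contributes one relation if it lies in $\mathbf T$ and all its members are in its mode. Otherwise it contributes none.
- Different maximal runs of a track inside $\mathbf T$ use disjoint bits. Within a run, the second bits and the first revealed bit are independent, and they determine every later revealed bit. So the track contributes one relation for each segment in $\mathbf T$ whose two ends reveal and whose interior does not.

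Averaging over the modes gives
$$\mathrm{Ent}(\mathbf T)=\sum_{X\in\mathbf T}\bigl(\mathrm{Ent}(\text{mode of }X)+2\log2\bigr)-\sum_{\mathbf S\subseteq\mathbf T}w(\mathbf S).$$
Writing $I$ as a combination of four entropies yields (3). ■

We say that an insertion *completes* the sets of positive weight in the sum (3). By (E1), every insertion with nonnegative gain completes some set. Hence, on $\mathcal E$, none of our searches joins different components of $\Gamma$.

Call the vertex set of a path with 2 to 5 vertices *short*. A vertex lies in at most $3+9+24+60=96$ short sets. In all our models every short set is a check of weight at least $2\lambda$. By (3), $P_0$ then satisfies (S1)–(S3) with $2\lambda$.

**Faithfulness.** For a DAG with finite state spaces, almost all parameter values are faithful (Meek, 1995). So there is a positive, faithful, $\lambda$-strong $P$ within total variation $N^{-2}$ of $P_0$. Samples from $P$ and $P_0$ can be coupled to agree with probability at least $1-1/N$. We therefore analyze the first stage under $P_0$, on $\mathcal E$. The conclusions hold under $P$ with probability at least $1-2/N$.

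**Large penalties.** A *weak edge* is a two-vertex component that is a check of weight $2\lambda$. Its marginal estimate is at most $9\lambda/4<\kappa_0$, by (E2) with $c=1$. So if $\kappa>\kappa_0$, it is absent from *PAT*, from every locally optimal DAG, and from every grow-shrink DAG.

### 4.4 The Lower Bound for *GES* and *FGS*

The *broom* of length $m$ is the path $U,V,X_1,\dots,X_m$ with two leaves $W_1,W_2$ attached to $U$.

```
W1 \
    U — V — X1 — X2 — ··· — Xm
W2 /
```

Let $\mathbf R=\{W_1,W_2,U,V,X_1,\dots,X_5\}$. The *main checks* all lie in $\mathbf R$:

- $\{U,V,X_1,\dots,X_k\}$ for $0\le k\le5$, each of weight $a$;
- $\{V,X_1\}$, $\{W_1,U,V\}$ and $\{W_2,U,V\}$, each of weight $b$.

Every other short set is a check of weight $\mu$. The track is $V,X_1,\dots,X_m$. The rate is $1/2$ at $V$, zero at $X_1,\dots,X_5$, and $2^{k-m-2}$ at $X_k$ for $k\ge6$.

The rates of the $X_k$ sum to at most $1/2$. So the *prefixes* $\mathbf S_k=\{V,X_1,\dots,X_k\}$ satisfy
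$$2^{k-m-5}\le w(\mathbf S_k)\le2^{k-m}\qquad(6\le k\le m).\tag{4}$$
Every other segment of positive weight avoids $\mathbf R$.

Suppose $\kappa\le\kappa_0$. Call the broom *critical* if $\theta/q<\tau_{m+2}\le\theta$. Exactly one length is critical, and it is at least $m_0$. In a critical broom all prices are at most $\theta$, and $\tau_7\le\mu/4$.

In the next two lemmas, $\mathcal E$ holds and a critical broom is a component of $\Gamma$. The other components are arbitrary.

**Lemma 6** *The forward phase reaches a class in which the edges touching $\mathbf R$ are exactly the eight edges from $\mathbf R\setminus\{V\}$ into $V$.*

**Proof** We follow the insertions that touch $\mathbf R$, and show inductively that they stay inside $\mathbf R$. Call the total weight of the main checks completed by an insertion its *value*.

While no edge crosses the boundary of $\mathbf R$, no prefix $\mathbf S_k$ with $k\ge7$ can be completed, because it has at least two vertices on each side. Also $w(\mathbf S_6)\le\mu$. So the information of an insertion touching $\mathbf R$ exceeds its value by at most $97\mu$.

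Suppose that an insertion inside $\mathbf R$ of value $v\ge b$ is available. Its price is at most $\mu/4$, so by (E2) its gain is at least $v-\mu/2>0$. Thus the forward phase continues. If the insertion actually chosen touches $\mathbf R$, then (E2) shows that its information is at least $v-\mu$. So its value is greater than $v-b$. We use this three times.

*No edge touches $\mathbf R$.* Joining $U$ and $V$ has value $a$. Only two-element main checks can be completed, and the only other one has weight $b\le a-b$. So the first edge joins $U$ and $V$.

*Only that edge touches $\mathbf R$.* The class contains a DAG with $U\to V$, in which inserting $X_1\to V$ has value $a+b$. So the next insertion has value greater than $a$, and completes two main checks. Its head has at most one parent, so these are the new pair and a triple containing that pair. They must be $\{V,X_1\}$ and $\{U,V,X_1\}$. The head has $U$ as a parent, so it is $V$. This creates the unshielded collider $U\to V\leftarrow X_1$.

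*The edges touching $\mathbf R$ form an incomplete star into $V$ that includes this collider.* They have the same orientation throughout the class. Inserting a missing $W_i\to V$, or the first missing $X_k\to V$ with $k\le5$, has value at least $b$. So the next insertion completes a main check. Both two-element main checks are already edges, so its head already has a parent in $\mathbf R$. The head is therefore $V$, and the star grows within $\mathbf R$. ■

**Lemma 7** *In* PAT*, the triple $\langle U,V,X_1\rangle$ is an unshielded collider, and both triples $\langle W_i,U,V\rangle$ are unshielded non-colliders. The triple $\langle W_1,U,W_2\rangle$ is a triangle or an unshielded collider.*

**Proof** After the point described in Lemma 6, the forward phase maintains two properties:

1. No edge joins $\{W_1,W_2,U\}$ to any $X_i$, and no edge joins $X_1$ to an $X_i$ with $i\ge6$.
2. The neighbors of $V$ are $W_1,W_2,U,X_1,\dots,X_k$ for some $k\ge5$. They are parents of $V$ in every DAG of the class.

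Given property 1, each edge into $V$ forms an unshielded collider with $U\to V$ or with $X_1\to V$. So it suffices to check property 2 in the DAG where an insertion is made. An insertion in the broom completes some set $\mathbf S$, which is the vertex set of a path.

- Suppose $V\notin\mathbf S$. Then $\mathbf S$ lies on one side of $V$. If it contains $X_1$, it is short and lies in $\{X_1,\dots,X_5\}$. Both properties persist.
- Suppose $V\in\mathbf S$ and $V$ is not the head. Since $V$ has no children, the new edge is $V\to X_i$ with $i\ge6$. Then $X_1\in\mathbf S$ is a parent of $X_i$, contrary to property 1.
- Suppose $V$ is the head. The tail is some $X_i$ with $i>k$, and $X_1,\dots,X_{i-1}$ are already parents. So $i=k+1$, and both properties persist.

If $k<m$, put $t=m-k-1$. Inserting $X_{k+1}\to V$ has price $\tau_{k+3}\le\theta q^{-t}$. By (4), its information is at least $2^{-t-5}$. By (E3), its gain is positive. So the forward phase ends with $k=m$.

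In the backward phase, suppose that $U$ and all the $X_i$ are still parents of $V$. As before, $V$ has no children in any DAG of the class. Deleting $U\to V$ has information at least $a$. Deleting any $X_i\to V$ has information at least $w(\mathbf S_m)\ge2^{-5}$. By (E3) with $t=0$, none of these deletions is made. So these edges survive to the end.

Deleting $W_i\to V$ has information at most $b+96\mu$, so its estimate is at most $197\mu$. Its price is at least $\tau_{m+1}>\theta q^{-2}>400\mu$. This deletion raises the score, so neither $W_i\to V$ survives.

Finally, the parents of $W_1,W_2,U$ always lie among these three vertices. Prices among them are thus at most $\mu/4$, and information at least $\mu$ gives positive gain. The sets $\{W_i,U\}$ and $\{W_1,U,W_2\}$ have weight $\mu$. The proof of Lemma 2, restricted to these vertices and with $\mu$ in place of $\lambda$, now applies to both phases. It shows that *PAT* joins each $W_i$ to $U$, and that $\langle W_1,U,W_2\rangle$ is a triangle or an unshielded collider. ■

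**Theorem 8** *If $N\le cq^p\log N$, there is a $\lambda$-strong confounded model on a forest for which the following hold with probability at least $1-2/N$.*

*(a)* GFCI *does not return the true PAG, whatever answers its tests give.*

*(b) If also $\kappa\le\kappa_0$ and the tests are perfect, its output has at least $\max(1,\lfloor p/\log_qN\rfloor)$ directed edges, although no observed variable causes another.*

**Proof** If $\kappa>\kappa_0$, use a weak edge and isolated vertices. Otherwise let $m$ be the critical length. The hypothesis gives $\kappa q^{p-1}>1$, so $m+4\le p$. Since $\kappa\ge q^2/N$, we also have $m+4\le\log_qN$. Use $\lfloor p/(m+4)\rfloor$ critical brooms and isolated vertices.

(a) Suppose the output has the true adjacencies, since otherwise we are done. The true PAG has $U\leftrightarrow V$. By Lemma 7, step F′ orients neither $\langle W_i,U,V\rangle$ as a collider, so it puts no arrowhead at $U$ on this edge. It does put an arrowhead at $V$. Rule (R) therefore cannot orient $V\to U$, and the arrowhead at $U$ is never added.

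(b) Perfect tests leave exactly those edges of *PAT* that lie in $\Gamma$. Every set separating $W_1$ from $W_2$ omits $U$. So in both cases of Lemma 7, step F′ orients $\langle W_1,U,W_2\rangle$ as a collider. Rule (R) then orients $U\to V$ in every broom. ■

For fixed $c$, the condition $\kappa\le\kappa_0$ holds for all large $p$. Theorems 3(a) and 8 locate the worst-case threshold for $N/\log N$ within the constant factor $1/\lambda$.

### 4.5 The Lower Bound for Other Searches

The broom exploits the route that *GES* takes. The next model is bad for every order of the variables.

The *ladder* of length $m$ has two tracks $A_1,\dots,A_m$ and $A'_1,\dots,A'_m$, and rungs $A_iA'_i$. Every short set is a check of weight $\mu$. The rate at position $i$ of either track is $2^{-2-\min(i,\,m+1-i)}$. These rates sum to at most $1/2$ on each track. So a segment $\mathbf J$ with at least two vertices has
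$$w(\mathbf J)\ge2^{|\mathbf J|-m-8}.\tag{5}$$
For $\kappa\le\kappa_0$, call the ladder *critical* if $\theta/q<\tau_{m+13}\le\theta$. Again exactly one length is critical, and it is at least $m_0$.

**Lemma 9** *Suppose $\mathcal E$ holds and a critical ladder is a component of $\Gamma$. Then every locally optimal DAG and every grow-shrink DAG omits a rung.*

**Proof** Take a topological order of the local optimum, or the order that defines the grow-shrink DAG. Let $Y$ be the last ladder vertex in it, let $\mathbf A$ be its track, and let $Y'$ be the other end of its rung. Let $\mathbf F$ consist of $Y$ and its parents. In the grow-shrink case, take $\mathbf F$ at the end of the growing stage.

By (E1), each parent shares with $Y$ a set of positive weight inside $\mathbf F$. In a local optimum this is because deleting the parent does not raise the score. In the growing stage it is because adding the parent did raise it.

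Let $\mathbf J$ be the longest run of $\mathbf A$ that contains $Y$ and lies in $\mathbf F$. At most 15 other vertices share a short set with $Y$: eight on its track and seven on the other. Every parent is one of these or lies in $\mathbf J$. So $Y$ has at most $|\mathbf J|+14$ parents.

Suppose $\mathbf J\ne\mathbf A$, and put $t=m-|\mathbf J|-1$. A track vertex next to $\mathbf J$ precedes $Y$ and is not a parent. Inserting it has price at most $\tau_{|\mathbf J|+14}\le\theta q^{-t}$. By (5), its information is at least $2^{-t-8}$. By (E3), this raises the score, a contradiction. Hence $\mathbf A\subseteq\mathbf F$, and $Y$ has at most $m+14$ parents.

Shrinking never removes a member of $\mathbf A$. The first such deletion would have information at least $w(\mathbf A)\ge2^{-8}$ and price at most $\theta$, and (E3) rules it out.

So in both cases the final parents of $Y$ include $\mathbf A\setminus\{Y\}$. Suppose they also include $Y'$. Deleting $Y'\to Y$ has information at most $96\mu$, and hence estimate at most $97\mu$. Its price is at least $\tau_{m-1}>\theta q^{-15}=400\mu$. This deletion raises the score, a contradiction. Since $Y'$ precedes $Y$, the rung is missing. ■

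**Theorem 10** *If $N\le cq^{p/2}\log N$, there is a $\lambda$-strong confounded model for which, with probability at least $1-2/N$, every locally optimal DAG and every grow-shrink DAG omits a true adjacency. In particular, every maximizer of the score does. No second stage that only removes and orients edges can then return the true PAG.*

**Proof** If $\kappa>\kappa_0$, use a weak edge. Otherwise $\kappa q^{p/2}>1$, so the critical ladder has $2m\le p$ vertices. Add isolated vertices and apply Lemma 9. ■

The models so far depend on $N$ and $c$. A single model also rules out choosing $c$ after seeing the data.

**Theorem 11** *There is a $\lambda$-strong confounded model, depending only on $p$ and $q$, with the following property. For each $N$ with $p\le N\le q^{\sqrt p/2}$, with probability at least $1-2/N$, the failures in Theorems 8(a) and 10 occur for all $c\ge1$ simultaneously.*

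**Proof** Take a weak edge, and one broom and one ladder of each length from $m_0$ to $\lfloor\sqrt p/2\rfloor$. These use $3p/8+O(\sqrt p)$ vertices; leave the rest isolated. Choose $P$ close enough to $P_0$ for the largest $N$ in the range.

The event $\mathcal E$ does not depend on $c$. If $\kappa>\kappa_0$, the weak edge is missed. Otherwise both critical lengths lie between $m_0$ and $\log_qN-4$, so both critical components are present. Apply Lemma 9 to the ladder. Apply Lemma 7 and the argument for Theorem 8(a) to the broom. ■

## 5. Discussion

For the multinomial BIC, the large sample guarantee of *GFCI* cannot be improved to a subexponential sample bound, even on $\lambda$-strong forests. In the worst case the first stage needs as much data, up to a constant factor, as it would need to afford every edge of the complete graph. Theorems 3(b) and 10 show that, for an exact search, confounding is responsible for the exponential growth. Theorem 4(b) shows that the hybrid design can avoid it. The second stage needs only an adequate DAG, and $O(\log p)$ samples provide one if the price of a parent does not grow with the number of parents.

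These are worst-case results. The alphabet is large, the constant $\lambda$ is very small, and the examples lie close to distributions with exact parity relations. We prove no lower bound for binary variables, for the BDeu score, or for searches with a cap on parent sets. The Gaussian BIC already charges per edge, so our results do not conflict with the simulations of Ogarrio et al. (2016).

Two gaps remain. For exact maximization, the threshold for $N/\log N$ lies between $cq^{p/2}$ and $O(cq^p)$. When $c$ may depend on the data, our lower bound is $q^{\sqrt p/2}$, and we do not know whether it can be raised to $q^{\Omega(p)}$.
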